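\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asump}{Assumption}
\newtheorem{Prob}{Problem}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bom}{\boldsymbol\omega}
\allowdisplaybreaks

\begin{document}
\title{When Local Iterations Add Up: Order-Optimal Signed Aggregation for Quantized Federated Learning}
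\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantized federated learning (FL) algorithms such as GQFedWAvg, the workers run different numbers of local iterations and the server averages their updates with positive weights. One round is then worth, up to a constant, at most the local iterations of the busiest worker. We ask what a round is worth if the weights may be negative, and answer this question for quadratic losses and i.i.d.\ data. First, we define an effective number of local iterations $\Lambda$, given in closed form by the workers' iteration counts and quantizer variances. As the quantizers become exact, $\Lambda$ tends to the \emph{sum} of the distinct iteration counts. Then, we show that the best linear rate over all step sizes and real weights is of order $\min\{1,\Lambda/\kappa\}$, where $\kappa$ is the condition number, and we give weights that attain it. Next, we optimize the iteration counts. The gain over equal counts is linear in the number of workers until it is capped by the number of bits per coordinate or by the iteration budget. Finally, we show that in high dimension, with enough workers, at most $\bar K$ local iterations, and $b$-bit quantization, the optimal number of rounds over all randomized servers is of order $\sqrt{\kappa/(\bar K\min\{\bar K,b\})}\ln(1/\epsilon)$.
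\end{abstract}

\section{Introduction}
Federated learning (FL) in an edge computing system alternates between local training at the workers and aggregation at a server \cite{FedAvg}. Since workers differ in their processors and links, Li, Cui, and Lau \cite{GQ} proposed GQFedWAvg for i.i.d.\ data. In this algorithm, worker $n$ runs its own number $K_n$ of stochastic gradient descent (SGD) iterations, quantizes its update at its own precision, and receives its own weight $W_n\in(0,1)$. When these parameters are tuned in \cite{GQ}, stronger workers get more weight and identical workers are treated identically. This agrees with the usual view that additional workers serve to average out noise. However, workers that start from one model and stop at different times sample one trajectory at several points, from which the server could extrapolate. This raises a question. \emph{If the weights may be negative, do the local iterations of different workers add up, and how much of the sum survives quantization?} Two lines of work bear on it.

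Firstly, many works tune the aggregation step. In \cite{GQ,FedNova,HEW}, the iteration counts may differ, and the weights are nonnegative. In \cite{Charles,Wang}, local training on quadratic losses is viewed as a spectral filter that improves the condition number. We use this viewpoint too, but there all workers share one filter. For i.i.d.\ data and convex losses, \cite{Khaled} analyzes a server step size and server acceleration, and obtains noise-free error terms of order $1/(KR)$ and $1/(KR^2)$ after $R$ rounds of $K$ local iterations. The number of workers enters only the noise terms. Signed combinations are considered in \cite{Mangold,Kuruzov}, with the aim of cancelling bias. In none of these results is a round worth more than $O(\max_nK_n)$ gradient steps before server momentum is applied.

Secondly, extrapolation has been studied for a single sequence of iterates. In \cite{RNA,Barre}, consecutive iterates are combined under a constraint on the coefficients. The bounds of \cite{Barre} for the resulting Chebyshev problem are exact when the constraint is very tight or very loose. In approximation theory, Newman \cite{Newman} proved that the largest slope of an exponential sum bounded by one on a half-line is of the order of the sum of its exponents, and Erd\'elyi \cite{Erdelyi} treated finite intervals. Borwein and Erd\'elyi \cite{BE} showed that restricting the coefficients of a polynomial of degree $K$ can lower its Markov factor from $K^2$ to $K\log K$. Nevertheless, \cite{Newman,Erdelyi} allow arbitrarily large coefficients, which would amplify quantization errors, and \cite{RNA,Barre,BE} concern consecutive exponents with one common constraint.

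In summary, to our knowledge, the best rate for given iteration counts and quantizers has not been determined. Our contributions, for quadratic losses with condition number $\kappa$, are as follows.
\begin{itemize}
\item \textbf{Effective Number of Local Iterations:} We define a closed-form quantity $\Lambda$ and prove a two-sided version of Newman's inequality in which each exponent has its own precision and $\Lambda$ replaces the sum of the exponents (Theorem~\ref{Thm:Newman}).
\item \textbf{Weight Design:} We show that the best rate over all step sizes and real weights is of order $\min\{1,\Lambda/\kappa\}$, divided by an exact factor for the downlink quantizer (Theorem~\ref{Thm:Rate}). One linear system yields order-optimal weights. We also treat gradient noise, and show that for non-quadratic losses the gain persists locally but not globally.
\item \textbf{Optimization of Algorithm Parameters:} For $N$ workers, an iteration budget $\bar K$, and relative quantizer variance $q$, the largest $\Lambda$ is of order $\bar K\min\{N,\bar K,\log_2(2N/q)\}$ (Theorem~\ref{Thm:Design}). Thus, the noise-free part of the error also admits a linear speedup in $N$.
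\item \textbf{Optimality Over All Servers:} With momentum, our weights match a lower bound that holds for every randomized server under the quantizer of \cite{GQ} (Theorem~\ref{Thm:Server}). Equal iteration counts cannot attain this bound, even without quantization.
\end{itemize}

\textbf{Notation:} Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\one$ is the all-ones vector. The symbols $O$, $\Omega$, and $\asymp$ hide absolute constants only.

\section{System Model}
\subsection{Federated Learning with Real Weights}
A server and workers $n\in\cN\triangleq\{1,\dots,N\}$ minimize a common expected loss $f$ on $\mathbb R^D$. In each round, worker $n$ starts from the global model $\bx$ and runs $K_n\ge1$ iterations of SGD with mini-batch size $B$ and step size $\gamma$. Let $\bu_n$ be its final model minus $\bx$. The global model becomes
\begin{equation}\label{eq:alg}
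\bx^+=\bx+\bv,\qquad \bv\triangleq\bQ_0\Big(\sum_{n\in\cN}W_n\bQ_n(\bu_n)\Big),
\end{equation}
where $\bQ_0$ and $\bQ_n$ are the quantizers of the server and of worker $n$. This is GQFedWAvg with a constant step size and with its scaling factors absorbed into the quantizers, except that $\bW\in\mathbb R^N$ is now unrestricted. Let $K\triangleq\max_nK_n$. Unless stated otherwise, the following assumptions hold.

\begin{Asump}[Quadratic Loss]\label{As:loss}
$f(\bx)=\frac12(\bx-\bx^*)^T\bA(\bx-\bx^*)$, where $\mu\bI\preceq\bA\preceq L\bI$ and $\kappa\triangleq L/\mu>1$. The step size satisfies $0<\gamma\le1/L$. Mini-batches are drawn independently, and their gradients are unbiased with variance at most $\sigma^2/B$.
\end{Asump}
\begin{Asump}[Quantizers]\label{As:Q}
The quantizers use independent randomness, and $\E[\bQ_n(\by)]=\by$ and $\E\|\bQ_n(\by)-\by\|^2\le q_n\|\by\|^2$, where $q_0\ge0$ and $q_n>0$ for $n\in\cN$. At least one worker with $K_n=K$ has $q_n\le1$.
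\end{Asump}

The quantizer of \cite{GQ}, which builds on \cite{QSGD}, applies unbiased random rounding to each entry of $\by/\|\by\|$ on the grid $\mathbb Z/s$, and to $\|\by\|\le\Delta$ on the grid $\Delta\mathbb Z/\tilde s$. We use it in floating-point form: $\tilde s$ is even, and $\Delta$ is the least integer power of two with $\Delta\ge\|\by\|$, whose exponent is sent along.\footnote{A fixed range that is never exceeded adds a constant to the variance. In Lemma~\ref{Lem:rho}, this only increases $\nu^2$.} By \cite[Lemma~1]{GQ}, the variance is at most $q_s\|\by\|^2+(1+q_s)\Delta^2/(4\tilde s^2)$, where $q_s\triangleq\min\{D/s^2,\sqrt D/s\}$. The relative variance is therefore at most
\begin{equation}\label{eq:q}
q=q_s+(1+q_s)/\tilde s^2 .
\end{equation}

\subsection{Performance Metric}
Let $\be\triangleq\bx-\bx^*$ and $t_\lambda\triangleq-\ln(1-\gamma\lambda)\in(0,\infty]$. Define
\begin{gather}
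g(t)\triangleq\sum_{n\in\cN}W_n(1-e^{-K_nt}),\qquad
V(t)\triangleq\sum_{n\in\cN}q_nW_n^2(1-e^{-K_nt})^2,\nonumber\\
\rho\triangleq\max_{\lambda\in[\mu,L]}\Big\{1-2g(t_\lambda)+(1+q_0)\big(g(t_\lambda)^2+V(t_\lambda)\big)\Big\}.\label{eq:rho}
\end{gather}
Let $g[\bA]$ and $V[\bA]$ be obtained from $\bA$ by replacing each eigenvalue $\lambda$ with $g(t_\lambda)$ and $V(t_\lambda)$, respectively.

\begin{Lem}[Exact Worst-Case Convergence Factor]\label{Lem:rho}
We have
\[
\E\big[\|\be^+\|^2\,\big|\,\bx\big]\le\rho\|\be\|^2+\nu^2,\qquad
\nu^2\triangleq(1+q_0)\frac{\gamma^2\sigma^2}{B}\sum_{n\in\cN}(1+q_n)K_nW_n^2 .
\]
For $\sigma=0$, some admissible loss and quantizers give $\E\|\be^{(r)}\|^2=\rho^r\|\be^{(0)}\|^2$ in every round $r$.
\end{Lem}
\begin{IEEEproof}
Given $\bx$, the vectors $\bu_n$ are independent, with means $-(\bI-(\bI-\gamma\bA)^{K_n})\be$ and variances at most $\gamma^2K_n\sigma^2/B$. By Assumption~\ref{As:Q},
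\begin{equation}\label{eq:moments}
\E[\bv]=-g[\bA]\be,\qquad \E\|\bv\|^2\le(1+q_0)\,\be^T\big(g[\bA]^2+V[\bA]\big)\be+\nu^2 .
\end{equation}
Expanding $\|\be+\bv\|^2$ gives the bound. For equality, take $\bA=\lambda\bI$ with a maximizing $\lambda$, and $\bQ_n(\by)=(1\pm\sqrt{q_n})\by$ with uniform random signs.
\end{IEEEproof}

We call $1-\rho$ the \emph{rate}. The expression in \eqref{eq:rho} is at least $(1-g)^2+V$. Hence, $\rho<1$ implies
\begin{equation}\label{eq:nec}
0<g<2\ \text{ and }\ V<1\ \text{ on }[t_\mu,t_L],\qquad 1-\rho\le2g(t_\mu).
\end{equation}

\begin{Lem}[Limit of Conventional Aggregation]\label{Lem:base}
If $\bW\succeq\mathbf0$, or if all $K_n$ are equal, then $1-\rho\le4K/\kappa$.
\end{Lem}
\begin{IEEEproof}
Assume $\rho<1$. For each $n$, $1-e^{-K_nt_\mu}\le K\gamma\mu\le\frac K\kappa(1-e^{-K_nt_L})$. If all $K_n$ are equal, then $\one^T\bW>0$ by \eqref{eq:nec}. Thus $g(t_\mu)\le\frac K\kappa g(t_L)$ in both cases, and \eqref{eq:nec} completes the proof.
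\end{IEEEproof}

\section{Effective Number of Local Iterations}
In this section, we first define the quantity that replaces $K$ in Lemma~\ref{Lem:base}. Then, we show that it governs how steep $g$ can be. Define $\bG\in\mathbb R^{N\times N}$, $\Lambda$, and $\bom$ by
\begin{equation}\label{eq:Lambda}
G_{mn}\triangleq\frac{1+q_n\delta_{mn}}{K_m+K_n},\qquad
\Lambda\triangleq\frac12\one^T\bG^{-1}\one,\qquad
\bom\triangleq\frac{\bG^{-1}\one}{2\Lambda},
\end{equation}
where $\delta_{mn}$ is the Kronecker delta. The matrix $\bG$ is positive definite, because
\begin{equation}\label{eq:form}
\ba^T\bG\ba=\int_0^\infty\Big(\sum_{n}a_ne^{-K_nt}\Big)^2dt+\sum_n\frac{q_na_n^2}{2K_n}.
\end{equation}
For a finite product $\Pi(z)=\prod_j\frac{z-z_j}{z+z_j}$ with zeros $z_j>0$, repetitions allowed, let
\[
\Phi(\Pi)\triangleq\sum_jz_j+\sum_{n\in\cN}\frac{K_n}{q_n}\Pi(K_n)^2 .
\]
For $\cS\subseteq\cN$, let $\Pi_\cS$ be the product with zeros $K_n$, $n\in\cS$, and let $\Sigma_\cS\triangleq\sum_{n\in\cS}K_n$. Finally, consider a random subset of workers with law
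\begin{equation}\label{eq:dpp}
P(\cS)\propto\prod_{n\in\cS}\frac1{q_n}\prod_{m,n\in\cS,\ m<n}\Big(\frac{K_m-K_n}{K_m+K_n}\Big)^2 .
\end{equation}
This is a determinantal point process. Part (ii) below is an instance of the known link between such processes and ridge regression \cite{DPP}.

\begin{Lem}[Properties of $\Lambda$]\label{Lem:Lambda}
\leavevmode
\begin{itemize}
\item[(i)] $\Lambda=\max_{\ba\ne\mathbf0}(\one^T\ba)^2/(2\ba^T\bG\ba)$. In particular, $\Lambda\ge K/2$.
\item[(ii)] $2\Lambda\sum_n\omega_n/(z+K_n)=1-\E[\Pi_\cS(z)]$, and $\Lambda=\E[\Sigma_\cS]$.
\item[(iii)] $\Lambda\le\Phi(\Pi)$ for every $\Pi$. Moreover, $\Phi(\Pi_\cS)\le2\Lambda$ for some $\cS$ whose members have distinct $K_n$.
\end{itemize}
\end{Lem}
\begin{IEEEproof}See Appendix~A.\end{IEEEproof}

By (ii), worker $n$ contributes its $K_n$ iterations, discounted by its probability of belonging to $\cS$. The law \eqref{eq:dpp} favors workers with fine quantizers and well-separated iteration counts. As all $q_n\to0$, $\Lambda$ increases to the sum of the distinct values among $K_1,\dots,K_N$.

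\begin{Thm}[Newman's Inequality Under Quantization]\label{Thm:Newman}
\leavevmode
\begin{itemize}
\item[(i)] If $\bW=\bom$, then for all $t\ge0$,
\[
\frac{\Lambda t}{2(\Lambda t+2)}\le g(t)\le2,\qquad V(t)\le\min\{4g(t),\,128g(t)^2\}.
\]
\item[(ii)] There is an absolute constant $c_1\ge1$ such that, for all $\bW\in\mathbb R^N$ and $T\in(0,1]$,
\[
|g'(0)|\le c_1\Lambda\Big(\frac1T\max_{[0,T]}|g|+\|\bW\|_q\Big),\qquad \|\bW\|_q^2\triangleq\sum_nq_nW_n^2 .
\]
\end{itemize}
\end{Thm}
\begin{IEEEproof}See Appendix~B.\end{IEEEproof}

\section{Weight Design and Convergence Analysis}
In this section, we first determine the optimal rate. Then, we examine gradient noise and non-quadratic losses.

\subsection{Optimal Rate}
\begin{Thm}[Optimal Rate with Real Weights]\label{Thm:Rate}
\leavevmode
\begin{itemize}
\item[(i)] For $\gamma=1/L$ and $\bW=\bom/(6(1+q_0))$,
\[
1-\rho\ge\frac1{12(1+q_0)}\cdot\frac{\Lambda}{\Lambda+2\kappa}.
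\]
\item[(ii)] For all $\gamma\in(0,1/L]$ and $\bW\in\mathbb R^N$,
\[
1-\rho\le\frac1{1+q_0}\min\Big\{1,\frac{80c_1\Lambda}{\kappa}\Big\}.
\]
\end{itemize}
\end{Thm}
\begin{IEEEproof}
By \eqref{eq:rho}, the rate of $\bW/(1+q_0)$ equals $1/(1+q_0)$ times the rate that $\bW$ has when $q_0=0$. So we may assume $q_0=0$.

(i) Let $g$ and $V$ correspond to $\bom$. Theorem~\ref{Thm:Newman}(i) gives $g^2+V\le6g$, so $\frac13g-\frac1{36}(g^2+V)\ge\frac16g$. Since $t_\lambda\ge1/\kappa$, it also gives $g(t_\lambda)\ge\Lambda/(2(\Lambda+2\kappa))$.

(ii) Since $\rho\ge0$, we may assume $\rho<1$ and $\kappa\ge16c_1\Lambda\ge8$. Let $T=\gamma L/2$. Then $t_\mu\le2\gamma\mu=4T/\kappa\le T$ and $2T\le t_L$. From $V(t_L)<1$ and $1-e^{-K_nt_L}\ge\gamma L$, we get $\|\bW\|_q\le1/T$. Let $M=\max_{[0,t_\mu]}|g|$, so that $|g|\le M+2$ on $[0,2T]$ by \eqref{eq:nec}.

For $\tau\in[0,t_\mu]$, the function $g(\tau+\cdot)-g(\tau)$ corresponds to the weights $W_ne^{-K_n\tau}$. Theorem~\ref{Thm:Newman}(ii) therefore gives $|g'(\tau)|\le c_1\Lambda(2M+5)/T$. Integrating from $g(0)=0$,
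\[
M\le\frac{4c_1\Lambda}{\kappa}(2M+5)\le\frac M2+\frac{20c_1\Lambda}{\kappa}.
\]
Hence $1-\rho\le2M\le80c_1\Lambda/\kappa$.
\end{IEEEproof}

Theorem~\ref{Thm:Rate} answers our question: a round is worth $\Lambda$ gradient steps, up to a constant and the downlink factor. The weights in (i) depend only on the iteration counts and the quantizers, and they require no change at the workers.

\subsection{Gradient Noise}
Large signed weights amplify gradient noise. The remedy is to treat this noise as one more quantizer, whose precision is the current signal-to-noise ratio. Let $E_\sigma\triangleq\sigma^2/(\mu LB)$, the usual error floor of SGD with step size $1/L$. Let $\Lambda_j$ be the value of \eqref{eq:Lambda} when each $q_n$, $n\in\cN$, is replaced with $\bar q_n\triangleq\max\{q_n,2^{-j}\}$.

\begin{Lem}[Reaching the Usual Error Floor]\label{Lem:noise}
Let $K\le\kappa$ and $\|\be^{(0)}\|^2\le28\cdot2^JE_\sigma$. For $j=J,J-1,\dots,1$, run $\lceil17(1+q_0)(1+2\kappa/\Lambda_j)\rceil$ rounds with the parameters of Theorem~\ref{Thm:Rate}(i), computed from the $\bar q_n$. Then the final model satisfies $\E\|\be\|^2\le28E_\sigma$.
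\end{Lem}
\begin{IEEEproof}
In stage $j$, \eqref{eq:form} gives $\sum_n\bar q_n\omega_n^2\le2K\bom^T\bG\bom=K/\Lambda_j\le2$. Since $1+\bar q_n\le2^{j+1}\bar q_n$, we get $\nu^2\le2^jK\sigma^2/(9(1+q_0)L^2B)$. Using Theorem~\ref{Thm:Rate}(i) and $K(1+2\kappa/\Lambda_j)\le5\kappa$, we obtain $\nu^2/(1-\rho)\le7\cdot2^jE_\sigma$. The length $r$ of the stage satisfies $\rho^r\le1/4$. By Lemma~\ref{Lem:rho}, the stage halves the bound $28\cdot2^jE_\sigma$.
\end{IEEEproof}

\subsection{Non-Quadratic Losses}
\begin{Lem}[Local Validity and a Global Obstruction]\label{Lem:nonquad}
Let the gradients be exact, and let $\rho$ be given by \eqref{eq:rho}.
\begin{itemize}
\item[(i)] Let $f$, possibly non-convex, be $C^2$ near a local minimizer $\bx^*$ with $\mu\bI\preceq\nabla^2f(\bx^*)\preceq L\bI$. If $\rho<\bar\rho<1$, then there is $\delta>0$ such that, with probability at least $1-\|\be^{(0)}\|^2/\delta^2$, we have $\|\be^{(r)}\|^2\le\delta^2\bar\rho^{\,r}$ for all $r$.
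\item[(ii)] Suppose that \eqref{eq:alg} with exact messages converges to the minimizer from every starting point, for every $L$-smooth and $\mu$-strongly convex $f$. Then $1-\rho\le4K/\kappa$.
\end{itemize}
\end{Lem}
\begin{IEEEproof}
(i) With $\bA=\nabla^2f(\bx^*)$, we have $\bu_n=-(\bI-(\bI-\gamma\bA)^{K_n})\be+o(\|\be\|)$. The proof of Lemma~\ref{Lem:rho} then gives $\E[\|\be^+\|^2\,|\,\bx]\le\bar\rho\|\be\|^2$ on some ball $\|\be\|\le\delta$. Thus $\|\be^{(r)}\|^2/\bar\rho^{\,r}$, stopped when it first exceeds $\delta^2$, is a nonnegative supermartingale. The maximal inequality gives the claim.

(ii) It suffices to work along one coordinate. Let $\beta=g(t_\mu)$. Convergence for $\mu x^2/2$ forces $\beta<2$. Suppose that $\beta\ge2K/\kappa$. Let $f'(x)=Lx$ for $|x|\le1/(\kappa-1)$, and $f'(x)=\mu(x+\operatorname{sgn}x)$ otherwise. Start at $x=\beta/(2-\beta)$. Since $(1-1/\kappa)^K\ge1-\beta/2$, we have $(1-\gamma\mu)^k(x+1)\ge\kappa/(\kappa-1)$ for all $k<K$. So all gradients of the round are evaluated on the right-hand piece, and $x^+=x-\beta(x+1)=-x$. By symmetry, the iteration cycles. Hence $\beta<2K/\kappa$, and $1-\rho\le2\beta$.
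\end{IEEEproof}

\section{Optimization of Algorithm Parameters}
In this section, all workers use the same quantizer, with $q_n=q\le1$, and can run at most $\bar K$ local iterations per round. We first optimize the iteration counts and then the server itself.

\subsection{Numbers of Local Iterations}
By Theorem~\ref{Thm:Rate}, maximizing the rate reduces, up to constants, to the following problem.
\begin{Prob}[Optimization of Iteration Counts]\label{Prob:K}
Maximize $\Lambda$ over $K_1,\dots,K_N\in\{1,\dots,\bar K\}$.
\end{Prob}
\begin{Thm}[Optimal Value of Problem~\ref{Prob:K}]\label{Thm:Design}
The optimal value satisfies
\[
\Lambda^*\asymp\bar K\min\{N,\ \bar K,\ \log_2(2N/q)\}.
\]
This order is attained by equal groups of workers whose iteration counts form an arithmetic progression.
\end{Thm}
\begin{IEEEproof}See Appendix~C.\end{IEEEproof}

\begin{Rmk}[Identical Workers Should Be Treated Differently]
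Suppose that $N$ identical workers each run $\bar K$ iterations and that $\kappa\ge\Lambda^*$. Stopping most of them early increases neither the time nor the energy of a round. By Lemma~\ref{Lem:base} and Theorems~\ref{Thm:Rate} and~\ref{Thm:Design}, it multiplies the best rate by a factor of order $\min\{N,\bar K,\log_2(2N/q)\}$. Each further unit of this factor takes one more worker and $O(1)$ more bits per coordinate. Finer quantization thus pays off when computation or latency dominates the cost of a round.
\end{Rmk}

\subsection{Arbitrary Servers}
We now drop the update rule \eqref{eq:alg} and let $\sigma=0$. A \emph{general server} may be randomized and has unlimited memory. In each round, it multicasts one exact point of its choice and assigns to each worker an iteration count at most $\bar K$ and a step size at most $1/L$. It then observes each decoded vector $\bQ_n(\bu_n)$.

\begin{Prob}[Optimization of the Server]\label{Prob:R}
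Find the least number $R^*$ of rounds in which a general server can output $\hat\bx$ such that $\|\hat\bx-\bx^*\|^2\le\epsilon\|\bx^*\|^2$ with probability at least $2/3$, for every loss in Assumption~\ref{As:loss}.
\end{Prob}

For the upper bound, we combine our weights with Nesterov's momentum, following the analysis under relative noise in \cite{Vaswani}. Let $\gamma=1/L$ and $\bW=\bom$, and set
\[
\tilde\mu\triangleq\frac{\Lambda}{4(\Lambda+2\kappa)},\qquad\chi\triangleq129(1+q_0),\qquad\theta\triangleq\frac{\sqrt{\tilde\mu}}{\chi}.
\]
Starting from $\by=\bz=\mathbf0$, each round computes $\bv$ as in \eqref{eq:alg} at the point $\bx$ below and updates $\by$ and $\bz$:
\begin{equation}\label{eq:mom}
\bx=\frac{\by+\theta\bz}{1+\theta},\qquad
\by^+=\bx+\frac{\bv}{2\chi},\qquad
\bz^+=(1-\theta)\bz+\theta\bx+\frac{\theta\bv}{2\tilde\mu}.
\end{equation}

\begin{Lem}[Convergence with Server Momentum]\label{Lem:mom}
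Under Assumptions~\ref{As:loss} and~\ref{As:Q} with $\sigma=0$, $\E\|\by^{(r)}-\bx^*\|^2\le2\tilde\mu^{-1}(1-\theta)^r\|\bx^*\|^2$.
\end{Lem}
\begin{IEEEproof}See Appendix~D.\end{IEEEproof}

\begin{Thm}[Optimal Value of Problem~\ref{Prob:R}]\label{Thm:Server}
Let the workers use the quantizer of Section~II-A with $\tilde s=s=2^b\ge\max\{D,N\}$ for an integer $b$, and let $m=\min\{\bar K,b\}$. Suppose that $\kappa\ge c_2\bar Km$, $\epsilon\le\kappa^{-4}$, and $D\ge\kappa\ln(1/\epsilon)$, where $c_2$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(i)] If $N\ge m$, then
\[
R^*\asymp\sqrt{\frac{\kappa}{\bar K\min\{\bar K,b\}}}\;\ln\frac1\epsilon .
\]
The lower bound holds for every $N\le s$. The upper bound is attained by \eqref{eq:mom}, even if the downlink uses the same quantizer.
\item[(ii)] If all workers use one fixed iteration count and one fixed step size, then every server needs $\Omega(\sqrt{\kappa/\bar K}\ln(1/\epsilon))$ rounds, even with exact messages.
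\end{itemize}
\end{Thm}
\begin{IEEEproof}See Appendix~E.\end{IEEEproof}

The converse in Theorem~\ref{Thm:Rate} is a worst case over Assumption~\ref{As:Q}, whereas Theorem~\ref{Thm:Server} concerns one concrete quantizer, which spends $b+O(1)$ bits per coordinate. When $N,b\ge\bar K$, it gives $R^*\bar K\asymp\sqrt\kappa\ln(1/\epsilon)$. Workers that run plain gradient descent and communicate once per $\bar K$ iterations then match a method that applies momentum at every iteration.

\section{Numerical Example}
The values in this section come from closed forms. Let $N=3$ and $q_n=q$. For the iteration counts $(2h,2h,2h)$, Lemma~\ref{Lem:Lambda}(ii) gives $\Lambda=6h/(3+q)$. For $(h,2h,3h)$, which has the same total, it gives
\[
\Lambda=h\,\frac{5400q^2+1380q+6}{900q^3+2700q^2+361q+1}.
\]
The table lists $\Lambda/h$. Equal counts gain almost nothing from precision beyond $q=10^{-1}$, while unequal counts go on to recover all $6h$ iterations.
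\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$q$ & $1$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\\hline
$(2h,2h,2h)$ & 1.50 & 1.94 & 1.99 & 2.00 & 2.00\\\hline
$(h,2h,3h)$ & 1.71 & 3.05 & 4.17 & 5.42 & 5.92\\\hline
\end{tabular}
\end{center}
The constants in Theorem~\ref{Thm:Rate} are conservative, and the gain is already present in this example. As $q\to0$, $\bom\to(1,-5,5)$. With exact messages, $\gamma=1/L$, and $\bW=\frac74(1,-5,5)$, we have $g(t)=\frac74(1-y)(1+5y^2)\in(0,1.98)$ for $y=e^{-ht}\in[0,1)$. The rate is therefore $(21+o(1))h/\kappa$ as $\kappa\to\infty$, whereas Lemma~\ref{Lem:base} allows at most $12h/\kappa$.

\section{Conclusion}
This paper determined, up to absolute constants, what real weights can achieve in GQFedWAvg on quadratic losses. Firstly, distinct numbers of local iterations add up across workers, and \eqref{eq:Lambda} measures how much of the sum survives quantization. Secondly, the resulting speedup is linear in the number of workers until the precision or the iteration budget limits it. Thirdly, with momentum and enough workers, no server does better in order.

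The results rely on i.i.d.\ data and on workers that run plain local SGD. By Lemma~\ref{Lem:nonquad}, the gain of \eqref{eq:alg} is only local for general losses. We have not determined $R^*$ for $N<\min\{\bar K,b\}$, nor the optimal rate when every busiest worker has $q_n>1$.

\section*{Appendix A: Proof of Lemma~\ref{Lem:Lambda}}
First, the formula in (i) is the Cauchy--Schwarz inequality for the inner product defined by $\bG$. The unit vector of a worker with $K_n=K$ and $q_n\le1$ gives $\Lambda\ge K/(1+q_n)\ge K/2$.

Next, we show (ii). Write $\bG=\bC+\mathbf J$, where $C_{mn}=1/(K_m+K_n)$ and $\mathbf J=\operatorname{diag}(q_n/(2K_n))$. Let $\bZ=\operatorname{diag}(K_n)$ and $\mathbf Y=(z\bI+\bZ)^{-1}(z\bI-\bZ)$. Since $\bZ\bC+\bC\bZ=\one\one^T$,
\[
(z\bI+\bZ)(\mathbf J+\mathbf Y\bC)=\bG(z\bI+\bZ)-\one\one^T .
\]
Taking determinants,
\begin{equation}\label{eq:det}
\frac{\det(\mathbf J+\mathbf Y\bC)}{\det\bG}=1-\one^T(z\bI+\bZ)^{-1}\bG^{-1}\one=1-2\Lambda\sum_n\frac{\omega_n}{z+K_n}.
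\end{equation}
On the other hand, expansion in principal minors gives
\[
\det(\mathbf J+\mathbf Y\bC)=\sum_{\cS}\Pi_\cS(z)\det\bC_\cS\prod_{n\notin\cS}\frac{q_n}{2K_n},
\]
and the same sum without the factors $\Pi_\cS(z)$ equals $\det\bG$. By Cauchy's determinant formula,
\[
\det\bC_\cS=\prod_{n\in\cS}\frac1{2K_n}\prod_{m,n\in\cS,\ m<n}\Big(\frac{K_m-K_n}{K_m+K_n}\Big)^2 .
\]
Hence the left side of \eqref{eq:det} is $\E[\Pi_\cS(z)]$. Comparing the coefficients of $1/z$ at infinity gives $\Lambda=\E[\Sigma_\cS]$.

Finally, we show (iii). The function $1-\Pi$ is the Laplace transform of a real, exponentially decaying function $\varphi$ with $\varphi(0)=2\sum_jz_j$. On the imaginary axis, $|\Pi|=1$ and thus $|1-\Pi|^2=2\operatorname{Re}(1-\Pi)$. Plancherel's theorem and Fourier inversion give $\int_0^\infty\varphi^2=\varphi(0)$. For any $\ba$,
\[
\one^T\ba=\int_0^\infty\varphi(t)\sum_na_ne^{-K_nt}\,dt+\sum_na_n\Pi(K_n).
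\]
By \eqref{eq:form} and the Cauchy--Schwarz inequality, $(\one^T\ba)^2\le2\Phi(\Pi)\,\ba^T\bG\ba$. So $\Lambda\le\Phi(\Pi)$ by (i).

For the second claim, $\Pi_\cS(K_n)=0$ if $n\in\cS$, and $P(\cS)\Pi_\cS(K_n)^2/q_n=P(\cS\cup\{n\})$ if $n\notin\cS$. Thus $\E[\Pi_\cS(K_n)^2/q_n]=\Pr[n\in\cS]$, and $\E[\Phi(\Pi_\cS)]=2\E[\Sigma_\cS]=2\Lambda$. Some $\cS$ with $P(\cS)>0$ therefore has $\Phi(\Pi_\cS)\le2\Lambda$. Its members have distinct $K_n$ by \eqref{eq:dpp}.

\section*{Appendix B: Proof of Theorem~\ref{Thm:Newman}}
First, we show the lower bound in (i). Let $t>0$. For $k>0$, we have $1-e^{-kt}=\frac2\pi\int_0^\infty\operatorname{Re}\frac1{i\xi+k}\,(1-\cos\xi t)\,d\xi$. By Lemma~\ref{Lem:Lambda}(ii),
\begin{equation}\label{eq:fourier}
g(t)=\frac1{\pi\Lambda}\,\E\int_0^\infty\big(1-\operatorname{Re}\Pi_\cS(i\xi)\big)(1-\cos\xi t)\,d\xi ,
\end{equation}
and the integrand is nonnegative. Fix $\cS\neq\emptyset$ and write $\Sigma=\Sigma_\cS$. We have $\Pi_\cS(i\xi)=e^{i\vartheta}$ with $\vartheta=2\sum_{n\in\cS}\arctan(K_n/\xi)$. For $\xi\ge\Sigma$, subadditivity of $\arctan$ gives $2\arctan(\Sigma/\xi)\le\vartheta\le2<\pi$. Hence
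\[
1-\cos\vartheta\ge w(\xi)\triangleq\frac{2\Sigma^2}{\Sigma^2+\xi^2}.
\]
The function $w$ decreases to zero, and $\int_\Sigma^X(1-\cos\xi t)\,d\xi\ge\max\{0,X-\Sigma-2/t\}$ for $X\ge\Sigma$. Integration by parts shows that the integral in \eqref{eq:fourier} is at least
\[
\int_{\Sigma+2/t}^\infty w(\xi)\,d\xi=2\Sigma\arctan\frac{\Sigma t}{\Sigma t+2}\ge\frac\pi2\cdot\frac{\Sigma^2t}{\Sigma t+2}.
\]
The last expression is convex in $\Sigma\ge0$ and vanishes at $\Sigma=0$. Jensen's inequality and $\E[\Sigma_\cS]=\Lambda$ give $g(t)\ge\Lambda t/(2(\Lambda t+2))$.

Next, we show the upper bounds in (i). Let $a_n=\omega_ne^{-K_nt}$ and $\mathbf d=\bom-\ba$, so that $g(t)=\one^T\mathbf d$. By \eqref{eq:form}, $\ba^T\bG\ba\le\bom^T\bG\bom=1/(2\Lambda)$. Also, $\bom^T\bG\ba=(1-g(t))/(2\Lambda)$. Therefore, $\mathbf d^T\bG\mathbf d\le g(t)/\Lambda$. Lemma~\ref{Lem:Lambda}(i) and \eqref{eq:form} now give
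\[
g(t)^2\le2\Lambda\,\mathbf d^T\bG\mathbf d\le2g(t),\qquad V(t)\le2K\,\mathbf d^T\bG\mathbf d\le4g(t).
\]
Moreover, $\sum_nq_n\omega_n^2\le2K\bom^T\bG\bom\le2$. Using $1-e^{-x}\le2x/(2+x)$ for $x\ge0$,
\[
1-e^{-K_nt}\le1-e^{-2\Lambda t}\le\frac{2\Lambda t}{1+\Lambda t}\le8g(t).
\]
Thus $V(t)\le128g(t)^2$.

Finally, we show (ii). We use the following case of \cite[Theorem~2]{Erdelyi}. There is an absolute constant $c_E\ge1$ such that every real linear combination $p$ of $e^{\lambda_0t},\dots,e^{\lambda_lt}$, with distinct real $\lambda_j$, satisfies
\[
\max_{[0,1]}|p'|\le c_E\Big(l^2+\sum_j|\lambda_j|\Big)\max_{[0,1]}|p|.
\]
Take $\cS$ from Lemma~\ref{Lem:Lambda}(iii). Its iteration counts are distinct positive integers, so $|\cS|^2\le2\Sigma_\cS\le4\Lambda$. After rescaling, every $p$ in the span of $1$ and $e^{-K_nt}$, $n\in\cS$, satisfies
\[
|p'(0)|\le H\max_{[0,T/2]}|p|,\qquad H\triangleq10c_E\Lambda/T .
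\]
Note that $H\ge K$ and $1/H\le T/2$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\eta$ on $[0,T/2]$, of total variation at most $H$, with $\int p\,d\eta=p'(0)$ for all such $p$.

The entire function $F(z)\triangleq z+\int e^{-zt}d\eta(t)$ vanishes at $K_n$ for $n\in\cS$. For $\operatorname{Re}z\ge0$, it satisfies $|F(z)|\le|z|+H\le\sqrt2|z+H|$. Hence $F(z)/((z+H)\Pi_\cS(z))$ is analytic and bounded in the right half-plane, with modulus at most $\sqrt2$ on the imaginary axis. By the maximum principle,
\[
|F(K_n)|\le2\sqrt2H\,|\Pi_\cS(K_n)|,\qquad n\in\cN .
\]
Let $\psi(z)\triangleq1-H\int_0^{1/H}e^{-zt}dt$. Then $0\le\psi(K_n)\le K_n/(2H)$, and
\[
F(z)\psi(z)-z=-H(1-e^{-z/H})+\psi(z)\int e^{-zt}d\eta(t)
\]
is the Laplace transform of a signed measure $\eta_1$ on $[0,T]$. This measure has total variation at most $4H$, and total mass zero because $\psi(0)=0$. Consequently,
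\[
g'(0)-\int g\,d\eta_1=\sum_nW_nF(K_n)\psi(K_n).
\]
By the Cauchy--Schwarz inequality, the modulus of the right side is at most
\[
\sqrt2\sum_n|W_n|K_n|\Pi_\cS(K_n)|\le\sqrt2\,\|\bW\|_q\sqrt{K\Phi(\Pi_\cS)}\le2\sqrt2\,\Lambda\|\bW\|_q .
\]
This proves (ii) with $c_1=40c_E$.

\section*{Appendix C: Proof of Theorem~\ref{Thm:Design}}
First, we bound $\Lambda$ from above. Every $\cS$ with $P(\cS)>0$ has at most $\min\{N,\bar K\}$ members, so $\Lambda\le\bar K\min\{N,\bar K\}$ by Lemma~\ref{Lem:Lambda}(ii). Let $j=\lceil\log_9(N/q)\rceil$, and let $\Pi$ have the zeros $\bar K2^{-l}$, $0\le l\le\log_2\bar K$, each repeated $j$ times. Every $K_n$ is within a factor of two of some $\bar K2^{-l}$, so $|\Pi(K_n)|\le3^{-j}$. By Lemma~\ref{Lem:Lambda}(iii),
\[
\Lambda\le2j\bar K+N\bar K9^{-j}/q\le(2j+1)\bar K .
\]

Next, we bound $\Lambda^*$ from below. Let $1\le m\le\min\{N,\bar K\}$ and $h=\lfloor\bar K/m\rfloor$. For $l=1,\dots,m$, assign $lh$ iterations to a group of $\lfloor N/m\rfloor$ workers. In Lemma~\ref{Lem:Lambda}(i), we split a coefficient $a_l$ equally within group $l$ and give zero to any remaining workers. By \eqref{eq:form}, each group then acts as one worker with relative variance $q'=q/\lfloor N/m\rfloor\le2^mq/N$. Choose the $a_l$ by partial fractions:
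\[
1-\prod_{l=1}^m\frac{z-lh}{z+lh}=\sum_{l=1}^m\frac{a_l}{z+lh},\qquad
a_l=(-1)^{m-l}\,lh\binom{m+l}{l}\binom ml .
\]
Let $\Sigma=hm(m+1)/2$. Letting $z\to\infty$ gives $\sum_la_l=2\Sigma$. Setting $z=kh$ gives $\sum_la_l/(kh+lh)=1$ for $k=1,\dots,m$, so the integral in \eqref{eq:form} equals $2\Sigma$. Since $\sum_l\binom{m+l}l\binom ml\le8^m$ and $mh\le\Sigma$, the second term of \eqref{eq:form} is at most $q'64^m\Sigma/2$. Hence
\[
\Lambda\ge\frac{\Sigma}{1+q'64^m/4}.
\]
Take $m=\min\{N,\bar K,\lfloor\frac17\log_2(4N/q)\rfloor\}$. If $m\ge1$, then $q'64^m\le4$ and $\Lambda\ge\Sigma/2\ge\bar Km/8$. If $m=0$, then $\log_2(2N/q)<6$, and the choice $K_n=\bar K$ gives $\Lambda\ge\bar K/2$.

\section*{Appendix D: Proof of Lemma~\ref{Lem:mom}}
Translate the coordinates so that the minimizer is the origin, and let $\tilde f(\bx)=\frac14\bx^Tg[\bA]\bx$. By Theorem~\ref{Thm:Newman}(i), $\tilde f$ is $1$-smooth and $\tilde\mu$-strongly convex. Let $\mathbf d=\nabla\tilde f(\bx)$. By \eqref{eq:moments} and $V\le128g^2$, we have $\E[\bv/2]=-\mathbf d$ and $\E\|\bv/2\|^2\le\chi\|\mathbf d\|^2$. Using $\theta(\bz-\bx)=\bx-\by$ and $\theta^2=\tilde\mu/\chi^2$,
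\begin{align*}
\E[\tilde f(\by^+)]&\le\tilde f(\bx)-\frac{\|\mathbf d\|^2}{2\chi},\\
\frac{\tilde\mu}2\E\|\bz^+\|^2&\le\frac{\tilde\mu}2\big((1-\theta)\|\bz\|^2+\theta\|\bx\|^2\big)-\big\langle\mathbf d,\theta\bx+(1-\theta)(\bx-\by)\big\rangle+\frac{\|\mathbf d\|^2}{2\chi}.
\end{align*}
Strong convexity gives $\tilde f(\bx)-\langle\mathbf d,\bx\rangle+\frac{\tilde\mu}2\|\bx\|^2\le0$, and convexity gives $\tilde f(\bx)-\langle\mathbf d,\bx-\by\rangle\le\tilde f(\by)$. Adding the two displayed inequalities shows that $\Psi\triangleq\tilde f(\by)+\frac{\tilde\mu}2\|\bz\|^2$ satisfies $\E[\Psi^+]\le(1-\theta)\Psi$. Initially, $\Psi$ is at most the squared distance to the minimizer, and $\Psi\ge\frac{\tilde\mu}2\|\by\|^2$ always. The lemma follows.

\section*{Appendix E: Proof of Theorem~\ref{Thm:Server}}
We first state a lower bound for linear systems. A bound of this order is due to Derezi\'nski, Epperly, and Meyer \cite[Theorem~1.3]{DEM}. We need it in an explicit dimension, so we include a proof by the Wishart method of Braverman et al.\ \cite{BHSW}.

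\begin{Lem}\label{Lem:matvec}
Let $\kappa\ge c_2$, $\epsilon\le\kappa^{-4}$, and $D\ge\kappa\ln(1/\epsilon)$, and let $\bp$ be a unit vector. Suppose that a randomized algorithm makes $k-1$ adaptive products with $\bA$ and, whenever $\mu\bI\preceq\bA\preceq L\bI$, outputs $\hat\bx$ such that $\|\hat\bx-\bA^{-1}\bp\|^2\le\epsilon\|\bA^{-1}\bp\|^2$ with probability at least $1/2$. Then $k>\sqrt\kappa\ln(1/\epsilon)/160$.
\end{Lem}
\begin{IEEEproof}
Suppose otherwise, so that $k\le D/2-5$. By scaling, let $L=9D$. Let $\bA=\mathbf X\mathbf X^T$, where $\mathbf X$ is a $D\times M$ standard Gaussian matrix and $M=D+\lceil16D/\sqrt\kappa\rceil$. By \cite[Theorem~II.13]{DS}, all singular values of $\mathbf X$ lie in $[\sqrt M-\sqrt D-3,\sqrt M+\sqrt D+3]$ with probability at least $1-2e^{-9/2}>0.97$. For large $c_2$, this event implies $\mu\bI\preceq\bA\preceq L\bI$.

Counting $\hat\bx$ as one more query, we may assume that there are $k$ orthonormal queries whose span contains $\hat\bx$. After $j$ queries, partition $\bA$ and $\bp$ in an orthonormal basis that begins with these queries, and let
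\[
\bA_j=\bA_{22}-\bA_{21}\bA_{11}^{-1}\bA_{12},\qquad \br_j=\bp_2-\bA_{21}\bA_{11}^{-1}\bp_1 .
\]
The history determines $\br_j$. We claim that, given the history, $\bA_j$ is Wishart of size $D-j$ with $M-j$ degrees of freedom. Indeed, by rotation invariance, we may assume that the next query reveals the first column of $\bA_j$. By the Bartlett decomposition, this column is $(\alpha,\sqrt\alpha\,\boldsymbol\xi)$ with $\alpha\sim\chi^2_{M-j}$ and $\boldsymbol\xi$ standard Gaussian in dimension $l=D-j-1$, the Schur complement $\bA_{j+1}$ is again Wishart, and these three are independent. Writing $\br_j=(\beta,\br')$, Gaussian elimination gives $\br_{j+1}=\br'-\beta\boldsymbol\xi/\sqrt\alpha$.

For fixed $\ba\in\mathbb R^l$, the variable $\|\ba+\boldsymbol\xi\|^2$ is $\chi^2$ with $l+2Y$ degrees of freedom, where $Y$ is Poisson with mean $\|\ba\|^2/2$. Its inverse moment $I=\E[1/(l-2+2Y)]$ satisfies $\|\ba\|^2I=\E[2Y/(l-4+2Y)]\le1-(l-4)I$. That is, $I\le1/(\|\ba\|^2+l-4)$. Conditionally on the history, this bound and concavity in $\alpha$ give
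\[
\E\|\br_{j+1}\|^{-2}\le\E\,\frac1{\|\br'\|^2+(l-4)\beta^2/\alpha}\le\frac{M-j}{D-j-5}\,\|\br_j\|^{-2}\le e^{40/\sqrt\kappa}\|\br_j\|^{-2}.
\]
Hence $\E\|\br_k\|^{-2}\le\epsilon^{-1/4}$, and $\Pr[\|\br_k\|^2\le\sqrt\epsilon]\le\epsilon^{1/4}\le1/\kappa$.

Let $\bx^*=\bA^{-1}\bp$. The minimum of $(\bx-\bx^*)^T\bA(\bx-\bx^*)$ over the span of the queries is $\br_k^T\bA_k^{-1}\br_k$. If $\mu\bI\preceq\bA\preceq L\bI$, this gives $\|\hat\bx-\bx^*\|\ge\|\br_k\|/L$, while $\|\bx^*\|\le1/\mu$. Success then implies $\|\br_k\|^2\le\kappa^2\epsilon\le\sqrt\epsilon$. So the latter event has probability at least $0.97/2>1/\kappa$, a contradiction.
\end{IEEEproof}

First, we show the lower bound in (i), by simulating a round with few products. Consider a successful server with $R$ rounds. We may assume $R\le D$, so $R,N,\bar K\le s$. Let $\bx^*=\bA^{-1}\bp$, so that $\nabla f(\bx)=\bA\bx-\bp$. A worker with $K_n$ iterations and step size $\gamma$ computes
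\[
\bu_n=-\gamma\sum_{j=0}^{K_n-1}(\bI-\gamma\bA)^j\nabla f(\bx),\qquad\text{and}\qquad\|\bu_n\|\ge\gamma\|\nabla f(\bx)\| .
\]
By \cite[Theorem~3.3]{SV}, for positive integers $j$ and $d$, some polynomial of degree at most $d$ approximates $y^j$ on $[-1,1]$ within $2e^{-d^2/(2j)}$. Take $d=\lceil(2\bar K\ln(48s^5))^{1/2}\rceil$. All workers start from the same point. So the $d+1$ products that yield $\bA^j\nabla f(\bx)$, $0\le j\le d$, determine vectors $\bu_n'$ for all $n$ at once, with
\[
\|\bu_n'-\bu_n\|\le\delta\|\bu_n\|,\qquad\delta\triangleq2\bar Ke^{-d^2/(2\bar K)}\le\frac1{24s^4}.
\]

We now couple $\bQ_n(\bu_n)$ and $\bQ_n(\bu_n')$, the case $\bu_n=\mathbf0$ being trivial. Random roundings of two numbers on one grid can be coupled to differ with probability at most their distance divided by the least grid spacing between them. The two normalized vectors differ by at most $2\delta$ in Euclidean norm, so their rounded entries differ with total probability at most $2s\sqrt D\delta$. Since $\tilde s$ is even, the magnitudes are rounded on one floating-point grid, whose spacing between them is at least $\|\bu_n\|/(2s)$. They differ after rounding with probability at most $2s\delta$.

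By a union bound, the simulated run differs from the true run with probability at most $RN\cdot4s^2\delta\le1/6$. Alternatively, $\bar K$ products simulate a round exactly. Lemma~\ref{Lem:matvec} therefore gives
\[
R\min\{\bar K,d+1\}+1>\sqrt\kappa\ln(1/\epsilon)/160 .
\]
Since $\min\{\bar K,d+1\}=O(\sqrt{\bar Km})$, the lower bound follows.

Next, we show the upper bound in (i). By \eqref{eq:q} and $s\ge D$, we may take $q=2/s$ and $q_0\le1$. For $N\ge m$, Theorem~\ref{Thm:Design} provides iteration counts with $\Lambda=\Omega(\bar Km)$, so $1/\tilde\mu=O(\kappa/(\bar Km))$. By Lemma~\ref{Lem:mom} and Markov's inequality, $\lceil\theta^{-1}\ln(6/(\tilde\mu\epsilon))\rceil$ rounds suffice. This has the stated order because $\epsilon\le\kappa^{-4}$. The workers can track \eqref{eq:mom} from the multicast vectors $\bv$.

Finally, we show (ii). Let the common iteration count be $K\le\bar K$, and let $\tilde\bA=\bI-(\bI-\gamma\bA)^K$. Every worker computes $-\tilde\bA(\bx-\bx^*)$. As $\bA$ varies, $\tilde\bA$ ranges over all symmetric matrices with spectrum in $[1-(1-\gamma\mu)^K,1-(1-\gamma L)^K]$. The endpoints of this interval have ratio at least $\kappa/\bar K\ge c_2$. For $\bx^*=\tilde\bA^{-1}\bp$, one product with $\tilde\bA$ simulates a round. Lemma~\ref{Lem:matvec}, with $\kappa/\bar K$ in place of $\kappa$, completes the proof.

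\end{document}
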